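# The Write-Fence Complexity of Concurrent Distinct Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Concurrent sketches are fast because their threads buffer updates and seldom execute the fenced write that makes a buffer visible. We determine how seldom this can be. Consider $N$ threads that count up to $n$ distinct elements with relative error $\varepsilon$, where $\varepsilon$ is small, $N\le 1/\varepsilon$, and $n\ge\varepsilon^{-3}$. A query at any prescribed scale must succeed with constant probability. Reads are free, a write may publish any amount of data, and hash functions are ideal. The scheduler sees neither coins nor memory contents.

We show that the optimal expected number of fenced writes is $\Theta(\frac{\sqrt N}{\varepsilon}\log n)$ if the scheduler is never told about them, $\Theta(\frac{N}{\varepsilon}\log n)$ if it is told after each one, and $\Theta(\frac{N^2}{\varepsilon}\log n)$ if it is told beforehand. The middle bound shows that the rate of the concurrent $\Theta$ sketch of Rinberg et al. cannot be improved against such a scheduler, by any estimator and with any amount of memory. The first bound is attained by a new unbiased sketch, whose error due to buffering grows as $\sqrt N$ rather than $N$.

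## 1 Introduction

A distinct-count sketch estimates the number of different elements in a stream from a small sample of their hashes. When several threads feed one sketch, the costly step is making a thread's work visible to the others, which takes a fenced write. We call such a step a *publication*.

Rinberg et al. [14] designed a concurrent $\Theta$ sketch that publishes rarely. Each of $N$ threads buffers $b$ hashes before handing them to a shared sample of size $k$. A query may miss $2Nb$ of them, and the resulting bound on the relative standard error (RSE) is of order $1/\sqrt k+Nb/k$. On $n$ distinct elements without repetitions, the sketch publishes about $(k/b)\ln n$ times. Error $\varepsilon$ thus costs order $(N/\varepsilon)\log n$ publications.

It is not clear that this price is necessary. A query need not ignore unpublished updates; it can try to estimate them. Threads can publish at random moments, read one another's publications, and disclose their entire histories. We ask how much all of this can save. The answer depends on when the scheduler finds out that a thread publishes.

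| The scheduler is told of a publication | Optimal number of publications |
|---|---|
| never | $\Theta\big((\sqrt N/\varepsilon)\log n\big)$ |
| after it happens | $\Theta\big((N/\varepsilon)\log n\big)$ |
| before it happens | $\Theta\big((N^2/\varepsilon)\log n\big)$ |

*Table 1: Our bounds, for small $\varepsilon$, $N\le1/\varepsilon$ and $n\ge\varepsilon^{-3}$, with free reads and the accuracy guarantee of Definition 1.*

The range $N\le 1/\varepsilon$ corresponds to the regime $2Nb\le\sqrt{k-2}$, in which [14] shows that concurrency at most doubles the error bound. In all three rows, the threads' inputs are fixed in advance.

Later work on concurrent sketches provides further algorithms [9, 10] and a correctness criterion [13]. Fences are known to be unavoidable for many exact objects [2]. We know of no earlier lower bound that relates the number of fences to the error of an arbitrary estimator.

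The closest results concern distributed tracking, where $N$ sites send messages to a coordinator. For plain counting, without duplicates to discount, deterministic protocols need $\Theta((N/\varepsilon)\log n)$ messages [16]. Huang, Yi and Zhang [11] showed that randomisation reduces this to $\Theta((\sqrt N/\varepsilon)\log n)$, provided that the coordinator can talk back. Cohen, Shechner and Stemmer [7] achieved the same rate against an adversary that sees the protocol's entire state. Their protocol polls the sites, which is impossible here, because a descheduled thread does not answer. The $\Omega((N/\varepsilon)\log n)$ bound in [11] for one-way protocols does not apply either, because our threads can read everything. Distinct elements have also been studied in the tracking model [8, 15], but lower bounds on bits do not limit publications of unbounded size.

Our lower bound for the middle row uses a *replay* argument. The scheduler stops a thread and notes whether it published during its last block of input. If it did not, the scheduler runs another thread whose input contains a copy of that block among many new ones. The original is never published, so the copy looks new, although it adds nothing to the count. We show that no algorithm can reliably detect the substitution.

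Our algorithm for the first row lets an element's hash decide whether it triggers a publication. The trigger then stands in for elements that are still buffered, until some later publication includes it again. This extends the counting estimator of [11] to overlapping streams, where a separate correction for each thread would count shared elements repeatedly. The estimator has the form of the hull estimators of stochastic geometry [3, 12].

**Main contribution.** We prove matching upper and lower bounds for all three rows of Table 1. The principal new ingredients are (1) the replay lower bound, which uses no overlapping operations and only $N/3$ bits of information about publications, and (2) an unbiased concurrent distinct-count sketch, analysed under overlapping operations. The remaining bounds adapt known ideas, which we credit where they are used.

Sections 2 and 3 give the model and background. Section 4 defines the adversaries and states the main theorem. Section 5 presents the algorithms, Section 6 derives the lower bounds, and Section 7 concludes.

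## 2 Model

There are $N$ update threads $t_1,\dots,t_N$ and a query thread. Each update thread has an input list of natural numbers and calls *update* on them in order. It sees an element only when it invokes that update. Threads have no clocks.

A *step* consists of arbitrary local computation and at most one atomic access to shared memory. Every access other than a read is a *publication*. The lower bounds allow a publication to read and modify all of shared memory at once. The algorithms only write single-writer registers, which may hold references to immutable sets.

All of an algorithm's randomness, including its hash functions, comes from a *seed*. Hash values are independent and uniform in $(0,1)$. In the lower bounds, every thread may know the entire seed.

We require only weak progress: if the threads with pending operations are run round-robin and no new operation is invoked, then these operations complete with probability 1. Our algorithms are wait-free.

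In the memory model of [14], ordinary writes need not become visible before the writer's next write to an atomic variable. In executions where they do not, each atomic write, together with the writes before it, is one publication. A background thread that merely reacts to publications, such as the propagator of [14], can be run immediately after each one and regarded as part of it. Our lower bounds therefore apply to the number of atomic writes in that model.

## 3 Background: the sequential $\Theta$ sketch

Let $u_1,u_2,\dots$ be independent and uniform in $(0,1)$, and let $k\ge3$. The $\Theta$ sketch's estimate after $j$ distinct elements is $e_k(j)=j$ for $j<k$. For $j\ge k$ it is $e_k(j)=(k-1)/\theta_j$, where $\theta_j$ is the $k$th smallest of $u_1,\dots,u_j$. The estimate has mean $j$ and variance at most $j^2/(k-2)$ [4]. We need the following standard consequence.

**Lemma 1.** For every $M\ge1$,
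$$\Pr\Big[\max_{j\le 3M}|e_k(j)-j|>\varepsilon M/2\Big]\le \frac{36}{\varepsilon^2(k-2)}.$$

*Proof.* Put $\theta_{k-1}=1$. Given the thresholds up to $\theta_j$, the $k-1$ values below $\theta_j$ are independent and uniform in $(0,\theta_j)$. With probability $\theta_j$, the next value is below $\theta_j$. The new threshold is then the maximum of $k$ such values, and the new estimate has mean $k/\theta_j$. Otherwise the estimate is unchanged. So the expected increment is 1, and $e_k(j)-j$ is a martingale. Apply Kolmogorov's maximal inequality. ∎

## 4 Adversaries and accuracy for concurrent sketches

An adversary chooses all input lists in advance, possibly at random, and then schedules the steps. It sees when operations complete. It never sees the seed, the contents of memory, or return values. We consider three increasingly powerful classes.

- An adversary in $\mathcal A_0$ sees nothing else.
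- An adversary in $\mathcal A_1$ is told, after each step, whether it was a publication.
- An adversary in $\mathcal A_2$ is told, for every thread, whether its next step will be a publication.

We consider executions with at most one query, whose answer is $Z$. Let $D^-$ be the number of distinct elements in updates completed before the query is invoked. Let $D^+$ be the number in updates invoked before it completes. When no update overlaps the query, we write $D$ for their common value. In the spirit of [13], the query is *correct* if
$$(1-\varepsilon)D^-\le Z\le(1+\varepsilon)D^+.$$

**Definition 1 (Accuracy and cost).** An algorithm is *$\varepsilon$-accurate* against a class if, for every adversary in the class and every $M\ge1$,
$$\Pr[\,M\le D^-\le D^+\le 3M\text{ and the query is incorrect}\,]\le 1/3 .$$
Its *cost* is the supremum of the expected number of publications, over adversaries in the class whose inputs contain at most $n$ distinct elements.

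For a query at a predetermined point of a sequential stream, this is the usual guarantee. Fixing the scale $M$ stops an adversary from waiting indefinitely for a rare fluctuation of the hashes. Our lower bounds also apply to the stronger guarantee that omits $M$.

**Theorem 1.** Let $\varepsilon$ be at most a sufficiently small absolute constant, $N\le1/\varepsilon$, and $n\ge\varepsilon^{-3}$. The least cost of an $\varepsilon$-accurate algorithm against $\mathcal A_0$, $\mathcal A_1$ and $\mathcal A_2$ is, respectively,
$$\Theta\Big(\frac{\sqrt N}{\varepsilon}\log n\Big),\qquad \Theta\Big(\frac{N}{\varepsilon}\log n\Big),\qquad \Theta\Big(\frac{N^2}{\varepsilon}\log n\Big).$$

The theorem follows from Theorems 2–6, throughout which its assumptions are in force. We do not optimise constants. The lower bounds use $\varepsilon\le10^{-7}$, while the algorithms work for every $\varepsilon\le1$ and do not know $n$.

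## 5 Concurrent sketch algorithms

Section 5.1 gives a building block that keeps many threads from publishing the same value. Section 5.2 uses it in a variant of the sketch of [14], and Section 5.3 in the unbiased sketch.

### 5.1 Avoiding repeated publications

We use the doubling probabilities of Aspnes's conciliator [1]. A *collect* reads all registers in a fixed order. From it, the calling thread computes a *load*, which is the set of values it wants to publish.

**Algorithm 1: Offer.** For $\ell=0,1,\dots,\lceil\log_2N\rceil$, make the following *attempt*:

1. Collect, and compute the load.
2. If the load is nonempty, publish with probability $\min(1,2^\ell/N)$. If there is no publication, take an idle step.

The coin toss and the publication or idle step form a single step. Every call therefore takes the same number of steps. The last attempt always publishes a nonempty load. All our loads satisfy two properties.

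- **(P1)** Within a call, each load is contained in the preceding one.
- **(P2)** Once a value has been published in a load, it is not in the load of any attempt whose collect begins later.

**Lemma 2.** A value $v$ belongs to at most $N$ published loads. Against $\mathcal A_1$, the expected number is at most 4, even conditioned on the hash functions and on the execution up to the first invocation of $v$'s element.

*Proof.* By (P2), each thread publishes $v$ at most once.

For the second claim, consider the tosses whose load contains $v$, up to and including the first success, or all of them if none succeeds. Let $W$ be the sum of their probabilities. An $\mathcal A_1$ adversary schedules a toss without knowing its outcome. Hence $E[W]$ equals the probability that some toss succeeds, which is at most 1.

By (P2), after the first success each thread makes at most one more toss with $v$ in its load, and the collect for that toss began before the success. This toss either has probability $1/N$, or has at most twice the probability of the thread's preceding toss. By (P1), that preceding toss is counted in $W$. The expected number of further successes is thus at most $1+2E[W]\le3$. ∎

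### 5.2 The buffered sketch

This algorithm follows [14], except that buffers discard values that are already published, and their capacity grows with the sample. A similar threshold rule appears in [8].

Let $k=\lceil220/\varepsilon^2\rceil$ and $\beta=\varepsilon/(4N)$, and let $h$ be a hash function. Thread $t_i$ has a register $R_i$ and a local buffer $B_i$, both initially empty. A collect returns the set $G$ of the $k$ smallest values in the registers, or all of them if there are fewer. Put $\Theta(G)=\max G$ if $|G|=k$, and $\Theta(G)=1$ otherwise.

**Algorithm 2: Buffered sketch.**

*update$_i(x)$:* Add $h(x)$ to $B_i$ and call Offer, with these rules.

1. After each collect, set $B_i\leftarrow\{v\in B_i\setminus G: v<\Theta(G)\}$.
2. The load is $B_i$ if $|B_i|>\beta|G|$, and is empty otherwise.
3. To publish, write the $k$ smallest values of $R_i\cup B_i$ to $R_i$, and empty $B_i$.

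*query:* Collect. Return $|G|$ if $|G|<k$, and $(k-1)/\Theta(G)$ otherwise.

Property (P1) holds because, during a call, $B_i$ only shrinks and $|G|$ only grows. Property (P2) holds because a later collect finds either the published value or $k$ smaller ones.

**Theorem 2.** Algorithm 2 is $\varepsilon$-accurate against $\mathcal A_2$. Its cost is $O((N/\varepsilon)\log n)$ against $\mathcal A_1$ and $O((N^2/\varepsilon)\log n)$ against $\mathcal A_2$.

*Proof.* Number the distinct elements in order of first invocation. An element's hash affects nothing before that invocation, since every update begins with a read. So the hashes $u_1,u_2,\dots$ in this order are independent and uniform. If the execution ends, extend the sequence by independent uniform values.

At any moment, let $G^*$ be the result of an instantaneous collect, and let $j$ be the number of distinct elements invoked so far. A buffer holds at most $\beta|G^*|$ values between updates, and one more during an update. Each of $u_1,\dots,u_j$ is published, buffered, or larger than $\Theta(G^*)$. Hence
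$$\big|\{a\le j:u_a\le\Theta(G^*)\}\big|\le(1+\varepsilon/4)|G^*|+N<K, \tag{1}$$
where $K=\lfloor(1+\varepsilon/4)k\rfloor+N+1$. Since $N\le1/\varepsilon$, we have $K\le(1+\varepsilon/2)k$.

*Accuracy.* Suppose the query finds $|G|<k$. When it began, no unpublished value had been discarded. Each completed element was therefore published, or was among the at most $\beta|G|$ values that some thread kept after its last completed update. Thus $D^-\le(1+\varepsilon/4)Z$ and $Z\le D^+$, and the query is correct.

Suppose instead that $|G|=k$. Then $Z\le e_k(D^+)$. Take $j$ at the query's invocation, so that $D^-\le j\le D^+$. We have
$$Z\ge\frac{k-1}{K-1}\,e_K(j)\ge(1-\varepsilon/2)\,e_K(j).$$
The first inequality follows from (1) if $j\ge K$, and from $Z\ge k-1$ otherwise. By Lemma 1, with probability at least $2/3$, both $e_k$ and $e_K$ have error at most $\varepsilon M/2$ at all arguments up to $3M$. If also $M\le D^-\le D^+\le3M$, then
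$$(1-\varepsilon/2)^2D^-\le Z\le(1+\varepsilon/2)D^+ .$$

*Cost.* Divide the cost of each publication equally among the values in its load. We bound the share of $u_j$.

If the preceding collect returned $|G|<k$, then (1), applied at the start of that collect, gives $j\le2|G|+N$. The share is at most $\min\{1,1/(\beta|G|)\}$. This is at most $3/(\beta j)$, because either $j\le3|G|$ or $j\le3N\le3/\beta$.

If the collect returned $|G|=k$, the share is at most $1/(\beta k)$. In this case $u_j$ was below $\Theta(G^*)$ at its first invocation. By (1), it is among the $K$ smallest of $u_1,\dots,u_j$. This event is determined at that invocation and has probability at most $K/j\le2k/j$.

By Lemma 2, the expected cost is at most $\rho\sum_{j\le n}5/(\beta j)$, where $\rho=4$ against $\mathcal A_1$ and $\rho=N$ against $\mathcal A_2$. ∎

### 5.3 An unbiased sketch

The sketch has parameters $1\le\kappa\le k$. The ratio $k/\kappa$ plays the role of the buffer size $b$. There are two independent hash functions: $g$ drives a coarse sketch that sets the sampling rates, and $h$ selects the samples and the triggers.

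Thread $t_i$ has registers $C_i$ and $R_i=(S_i,T_i)$, and a local sample $B_i$. All sets are initially empty. A collect reads **first** all the $R_j$ and **then** all the $C_j$, and forms the unions $S$, $T$ and $C$. Let $\gamma$ be the third smallest value in $C$, or 1 if $|C|<3$. The collect's thresholds are
$$\theta=\min(1,k\gamma),\qquad p=\min(1,\kappa\gamma).$$

**Algorithm 3: Unbiased sketch.**

*update$_i(x)$:*

1. Call Offer. The load is $\{g(x)\}$ if $g(x)<\gamma$ and $g(x)\notin C$, and is empty otherwise. To publish, write the three smallest values of $C_i\cup\{g(x)\}$ to $C_i$.
2. Call Offer. The load is $\{h(x)\}$ if $h(x)<p$ and $h(x)\notin T$, and is empty otherwise. To publish, write $\big(B_i,\ \{v\in T_i:v<p\}\cup\{h(x)\}\big)$ to $R_i$.
3. Set $B_i\leftarrow\{v\in B_i\cup\{h(x)\}:v<\theta\}$, using the latest collect.

*query:* Collect, and return
$$Z=\frac{|\{v\in S:v<\theta\}|}{\theta}+\frac{|\{v\in T\setminus S:v<p\}|}{p}.$$

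A collect that reads a version of $R_i$ has thresholds no larger than any used to prune that version. Pruned values therefore affect no load and no answer, and in the analysis we may pretend that $B_i$ and $T_i$ are never pruned. Properties (P1) and (P2) then follow because thresholds only decrease, $T$ only grows, and a value leaves $C_i$ only in favour of three smaller ones.

Order the elements by the time of their first *completed* update, placing those with none last. Denote this order by $\prec$.

**Lemma 3.**

(a) If a collect begins after an update of $y$ completes and has $p>h(y)$, then it finds $h(y)\in T$.

(b) If a thread completes an update of $y$ and later publishes in line 2 of an update of $z$, then $y\prec z$.

*Proof.* (a) The last attempt in line 2 of the completed update had a threshold at least $p$. So it either found $h(y)\in T$ or published it.

(b) By (a), no update of $z$ completed before the publishing update was invoked. An update of $y$ did. ∎

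**Theorem 3.** Fix an adversary in $\mathcal A_0$ and its own random choices. Under Algorithm 3, $D^-$ and $D^+$ are then constants, and there is a random variable $\mu\in[D^-,D^+]$ with
$$E[Z]=E[\mu],\qquad E[(Z-\mu)^2]\le\Big(\frac1k+\frac N{\kappa^2}\Big)(D^+)^2 .$$
The cost is $O(N+\kappa\log n)$. With $k=54/\varepsilon^2$ and $\kappa=\sqrt{Nk}$, the algorithm is $\varepsilon$-accurate against $\mathcal A_0$ at cost $O((\sqrt N/\varepsilon)\log n)$.

In particular, a query that overlaps no update is unbiased. Writing $b=k/\kappa$, its RSE is at most $1/\sqrt k+\sqrt N\,b/k$.

*Proof.* Every operation takes a fixed number of steps, so the schedule is independent of the seed. This fixes $D^-$, $D^+$ and $\prec$.

Condition on $g$ and on the coins of all attempts. This fixes the behaviour of line 1 and the thresholds of every collect, and only $h$ remains random. By induction on time, whether an attempt in line 2 of an update of $z$ publishes is a function of $h(z)$ alone. Below, $\theta$ and $p$ are the query's thresholds, and $y$ ranges over the $D^+$ elements invoked before the query completes.

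*Decomposing the estimate.* Call $y$ *covered* if, for some $i$, the version of $R_i$ that the query reads was written after $t_i$ completed an update of $y$. Thus $y$ is covered exactly when one of a fixed set of attempts publishes. By Lemma 3(b), only attempts in this set that belong to elements $z\succ y$ can publish. Hence whether $y$ is covered depends only on the values $h(z)$ with $z\succ y$.

Next suppose that $h(y)<p$. Whether the query finds $h(y)\in T$ depends only on attempts for $y$ that end before the query starts reading the $C_j$. All of them have thresholds at least $p$, so they behave identically for all values $h(y)<p$. Let the constant $a_y\in\{0,1\}$ indicate whether the query then finds $h(y)\in T$. By Lemma 3(a), $a_y=1$ for each of the $D^-$ completed elements.

Put $(\mu_y,\pi_y)=(1,\theta)$ if $y$ is covered, and $(\mu_y,\pi_y)=(a_y,p)$ otherwise. Then
$$Z=\sum_yZ_y,\qquad Z_y=\mu_y\,\frac{\mathbf 1[h(y)<\pi_y]}{\pi_y},$$
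and $\mu=\sum_y\mu_y$ lies in $[D^-,D^+]$.

*Variance.* Reveal the hashes in decreasing $\prec$-order. Both $\mu_y$ and $\pi_y$ are known before $h(y)$ is revealed. So the $Z_y-\mu_y$ are martingale differences, with conditional variances $\mu_y(1-\pi_y)/\pi_y$.

The covered elements contribute at most $D^+(1-\theta)/\theta$ to the sum of these variances. For an uncovered element, the conditional variance is $1-p$ times the conditional mean of $Z_y^2$. If $y$ is uncovered and $Z_y\ne0$, then some version of a register $R_i$ read by the query was written during an update of $y$. There are at most $N$ such elements. Therefore
$$E[(Z-\mu)^2]\le D^+\frac{1-\theta}{\theta}+N\frac{1-p}{p^2}\le\frac{D^+}{k\gamma}+\frac{N}{\kappa^2\gamma^2}.$$

Now remove the conditioning. If $D^+\ge3$, then $\gamma$ is at least the third smallest of $D^+$ uniform values. This gives $E[1/\gamma]\le D^+/2$ and $E[1/\gamma^2]\le D^+(D^+-1)/2$. If $D^+<3$, then $\theta=p=1$ and $Z=\mu$. The stated bound follows.

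For the chosen parameters and $D^+\le3M$, the bound is at most $\varepsilon^2M^2/3$. So $|Z-\mu|\le\varepsilon M$ with probability at least $2/3$, which proves accuracy.

*Cost.* Let $y_j$ be the $j$th distinct element to be invoked, where $j\ge N$. At that moment, at least $j-N$ other elements have completed updates. Let $\gamma_j$ be the third smallest of their $g$-values, or 1 if there are fewer than three. Then $E[\gamma_j]\le3/(j-N+1)$.

Each of these values has been published, or exceeds three published values. So all later collects have $\gamma\le\gamma_j$. Hence $g(y_j)$ enters a load only if $g(y_j)<\gamma_j$, and $h(y_j)$ does so only if $h(y_j)<\kappa\gamma_j$. Both events are determined by the hash functions. By Lemma 2, the cost is at most $4\big(2N+3(1+\kappa)(1+\ln n)\big)$. ∎

## 6 Deriving lower bounds

Sections 6.1, 6.2 and 6.3 treat $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_0$, respectively.

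A *fresh* element is an independent uniform draw from $\{1,\dots,100n^2\}$, and a *fresh block* is a sequence of fresh elements. Each construction makes at most $n$ draws, so two of them collide with probability at most $1/200$. A block processed by a thread is *silent* if the thread makes no publication while processing it, and *loud* otherwise.

### 6.1 Adversaries that see past publications

**Theorem 4.** Every algorithm that is $\varepsilon$-accurate against $\mathcal A_1$ has cost $\Omega((N/\varepsilon)\log n)$. This holds even if operations never overlap, and the cost is incurred against an adversary in $\mathcal A_0$.

For $N<3$ this follows from Theorem 6, so assume $N\ge3$. Put
$$m=\Big\lfloor\frac1{13\varepsilon}\Big\rfloor,\qquad s=\min\Big\{\Big\lfloor\frac N3\Big\rfloor,\Big\lfloor\frac m{200}\Big\rfloor\Big\}=\Omega(N).$$
We use $s$ threads as *holders* and $2s$ others as $s$ pairs of *twins*.

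**Inputs.** Phase $j=0,1,\dots$ has block length $L=4^j$ and scale $M=smL$. We use all phases with $4M\le n$. Since $sm\le\varepsilon^{-2}\le n^{2/3}$, there are $\Omega(\log n)$ of them. In each phase, the inputs are chosen independently for each $i\le s$, as follows.

- Draw $m$ fresh blocks and a uniform $U_i\in\{1,\dots,m\}$. Holder $i$ receives the first $U_i$ blocks. Call the last of these $X_i$.
- A fair coin makes one twin of pair $i$ *clean* and the other *planted*. The clean twin receives $m$ fresh blocks. The planted twin receives $m-1$ fresh blocks, with a copy of $X_i$ inserted at a uniformly random position.

A phase makes at most $3M$ draws, and all earlier phases together make at most $M$.

**Schedules.** The *clean schedule* runs the holders one after another, then the clean twins, and then the planted twins. It then starts the next phase. It needs no information about publications.

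Fix a phase, and run all earlier phases by the clean schedule. We compare two experiments. Both run the holders, then one twin from each pair, and then a query.

- The *clean experiment* runs the clean twin of every pair.
- The *replay experiment* runs the planted twin of pair $i$ if $X_i$ was silent, and the clean twin otherwise.

Both are adversaries in $\mathcal A_1$.

Let $V$ consist of the seed, the execution of the earlier phases, the $U_i$, the set of indices $i$ with $X_i$ silent, and all blocks processed by the holders *except* the silent $X_i$. Let $W_i$ consist of the identity of the twin that is run in pair $i$, together with its $m$ blocks. Write $W=(W_1,\dots,W_s)$.

A silent $X_i$ leaves shared memory unchanged, and its holder takes no further step. So the answer $Z$ is the same function of $(V,W)$ in both experiments.

**Lemma 4.** The two distributions of $(V,W)$ are at total variation distance at most $1/20$.

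*Proof.* The distribution of $V$ is the same in both experiments. The part of $V$ that precedes $X_i$ determines shared memory and the state of holder $i$ when it starts $X_i$. It therefore determines the set $Q_i$ of blocks that would be silent at that point. Let $q_i$ be the probability that a fresh block lies in $Q_i$.

Fixing $V$ constrains each silent $X_i$ only by the condition $X_i\in Q_i$. So, given $V$, the silent blocks are independent and uniform in their sets $Q_i$. It follows that the $W_i$ are independent given $V$, in both experiments.

In the clean experiment, each $W_i$ is uniform. The same holds in the replay experiment when $X_i$ is loud. When $X_i$ is silent, the twin's identity is still a fair bit independent of its blocks $Y_1,\dots,Y_m$. The density of $W_i$ relative to the uniform distribution is then
$$\varphi_i=\frac1{mq_i}\sum_{a=1}^m\mathbf 1[Y_a\in Q_i].$$

We apply the usual second-moment bound for mixtures. With expectations under the uniform distribution, the Kullback–Leibler divergence of $W_i$ from uniform is
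$$E[\varphi_i\ln\varphi_i]\le E[\varphi_i(\varphi_i-1)]=\frac{1-q_i}{mq_i}\le\frac1{mq_i}.$$
This bound is large when $q_i$ is small. However, given what precedes it, $X_i$ is silent with probability only $q_i$. By the chain rule,
$$\mathrm{KL}(\text{replay}\,\|\,\text{clean})\le E\Big[\sum_{i:\,X_i\text{ silent}}\frac1{mq_i}\Big]\le\frac sm\le\frac1{200}.$$
Pinsker's inequality bounds the distance by $\sqrt{1/400}$. ∎

**Lemma 5.** The expected number of loud blocks among $X_1,\dots,X_s$ is at least $s/8$.

*Proof.* Let $s'$ be the number of silent ones. Let $d$ be the number of draws processed before the query in the clean experiment, not counting copies. Both are functions of $V$.

Barring collisions, $D=d$ in the clean experiment and $D=d-s'L$ in the replay experiment. Both values lie in $[M,3M]$.

Let $F$ be the event that $s'\ge s/2$ and $Z\ge(1-\varepsilon)d$. It is determined by $(V,W)$. On $F$,
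$$s'L\ge\frac M{2m}>6\varepsilon M\ge2\varepsilon d,$$
and so $Z>(1+\varepsilon)(d-s'L)$. Barring collisions, $F$ therefore makes the query incorrect in the replay experiment. By accuracy and Lemma 4,
$$\Pr\nolimits_{\text{clean}}[F]\le\tfrac13+\tfrac1{200}+\tfrac1{20}.$$
Accuracy in the clean experiment gives $\Pr_{\text{clean}}[Z\ge(1-\varepsilon)d]\ge\frac23-\frac1{200}$. Subtracting yields $\Pr[s'<s/2]\ge1/4$. ∎

*Proof of Theorem 4.* Fix the seed, the configuration at the start of holder $i$'s turn, and the $m$ blocks drawn for it. These determine which of the $m$ blocks would be loud, and they are independent of $U_i$. So $X_i$ is among the first $\lfloor m/16\rfloor$ loud blocks with probability at most $1/16$.

If $X_i$ is loud and is not among them, the holder publishes more than $m/16$ times. By Lemma 5, the expected number of such holders is at least $s/8-s/16$. Every phase of the clean schedule therefore has at least $sm/256=\Omega(N/\varepsilon)$ expected publications. Sum over the phases. ∎

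### 6.2 Adversaries that see pending publications

We combine a threshold argument, like that of [16], with the classical device of stopping threads just before they write [6].

**Theorem 5.** Every algorithm that is $\varepsilon$-accurate against $\mathcal A_2$ has cost $\Omega((N^2/\varepsilon)\log n)$.

*Proof.* First, $t_1$ processes $\lceil N/\varepsilon\rceil$ fresh elements. The execution then proceeds in rounds. Let $d$ be the number of draws before a round, and put
$$L=\lceil6\varepsilon d/N\rceil\le7\varepsilon d/N.$$

In the round, all threads receive the *same* fresh block of length $L$. Each in turn runs alone until it finishes the block or is about to publish. Shared memory does not change during this part. The adversary then completes the pending updates round-robin, and lets each thread finish the block.

Rounds continue while $3d\le n$. Each multiplies $d$ by at most $1+7\varepsilon/N$, and initially $d\le2n^{2/3}$. So there are $\Omega((N/\varepsilon)\log n)$ rounds.

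Fix a round. Given the seed and the configuration at its start, let $\lambda_i$ be the probability that a fresh block is loud for $t_i$ running alone. Every stopped thread publishes when it resumes. So the round has at least $E[\sum_i\lambda_i]$ expected publications.

To bound this sum, consider two other continuations from the start of the round. The first queries immediately. The second gives the threads *independent* fresh blocks of length $L$, runs each until it finishes or is about to publish, and then queries. The two queries see the same memory and return the same $Z$.

Let $s'$ be the number of threads that finish in the second continuation, so that $E[N-s']=E[\sum_i\lambda_i]$. Barring collisions, the first continuation has $D=d$, and the second has $d+s'L\le D^-\le D^+\le3d$. With probability at least $1-\frac23-\frac1{200}>\frac14$, there is no collision and both queries are correct. In that case
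$$(1-\varepsilon)(d+s'L)\le(1+\varepsilon)d,$$
so $s'L\le3\varepsilon d$ and $s'\le N/2$. Hence every round has at least $N/8$ expected publications. ∎

### 6.3 Adversaries that do not see publications

The next bound is the analogue of the counting bound of [11]. We include a proof because reads are free in our model.

We use two facts from [5, Corollary 4.3 and Theorem 1.1]. A sum of independent discrete log-concave variables, such as uniform variables on integer intervals, is log-concave. A discrete log-concave variable with standard deviation $\sigma$ takes each value with probability at most $1/\sigma$.

**Theorem 6.** Every algorithm that is $\varepsilon$-accurate against $\mathcal A_0$ has cost $\Omega((\sqrt N/\varepsilon)\log n)$, even if elements never repeat and operations never overlap.

*Proof.* Phase $j$ has $w=4^j\lceil1/\varepsilon\rceil$ and $M=Nw$. We use the $\Omega(\log n)$ phases with $3M\le n$.

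A phase opens with $t_1$ processing $M$ new elements. Then each $t_i$ in turn processes the first $U_i$ elements of its own fixed list of $w$ new elements. The $U_i$ are independent and uniform in $\{1,\dots,w\}$. Consider a query at the end of the phase, where $M\le D\le3M$.

Fix the seed and the execution through the opening. Imagine $t_i$ processing its whole list, and cut $\{1,\dots,w\}$ into intervals, starting a new one at each update that publishes. Let $I_i$ be the interval containing $U_i$.

By induction, $I_1,\dots,I_i$ determine shared memory after $t_i$'s turn, and hence the partition for $t_{i+1}$. So, given all the $I_i$, the answer $Z$ is fixed, and the $U_i$ are independent and uniform in their intervals.

Call an interval *short* if it has fewer than $\lambda=105\varepsilon\sqrt N\,w$ points. If at most $N/2$ of the $I_i$ are short, the conditional variance of $D$ is at least
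$$\frac N2\cdot\frac{\lambda^2-1}{12}\ge\frac{N\lambda^2}{25}=(21\varepsilon M)^2 .$$
A fixed answer is correct for at most $6\varepsilon M+1\le7\varepsilon M$ values of $D$. It is therefore correct with conditional probability at most $1/3$.

By accuracy, with probability at least $1/3$ more than $N/2$ of the $I_i$ are short. So the expected number of short $I_i$ is at least $N/6$.

Let $f=\lfloor w/(12\lambda)\rfloor$. Since $\varepsilon\sqrt N\le\sqrt\varepsilon$, we have $f\ge1$ and $f=\Omega(1/(\varepsilon\sqrt N))$. The probability that $I_i$ is short and is among the first $f$ intervals is at most $f\lambda/w\le1/12$. If $I_i$ is not among the first $f$, then $t_i$ publishes at least $f$ times. Each phase thus has at least $Nf/12=\Omega(\sqrt N/\varepsilon)$ expected publications. ∎

## 7 Conclusions

We determined, up to constant factors, how many publications concurrent distinct counting needs when $N\le1/\varepsilon$. The rate of Rinberg et al. can be improved by a factor of $\sqrt N$, and no more, if the scheduler is not told about publications. It cannot be improved once the scheduler can tell that a thread has published. It must grow by a further factor of $N$ if the scheduler can hold back a thread that is about to publish.

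Our algorithms optimise publications only. They perform $O(N\log N)$ reads per update, and the unbiased sketch relies on its operations having a fixed length. Obtaining the same bounds with few reads is a natural next step. It also remains to find tight bounds for $N>1/\varepsilon$, for quantile sketches, and for schedulers that see query answers but not publications.

## References

1. J. Aspnes. A modular approach to shared-memory consensus, with applications to the probabilistic-write model. *Distributed Computing*, 2012.
2. H. Attiya, R. Guerraoui, D. Hendler, P. Kuznetsov, M. M. Michael, and M. Vechev. Laws of order: expensive synchronization in concurrent algorithms cannot be eliminated. *POPL*, 2011.
3. N. Baldin and M. Reiß. Unbiased estimation of the volume of a convex body. *Stochastic Processes and their Applications*, 2016.
4. K. Beyer, P. J. Haas, B. Reinwald, Y. Sismanis, and R. Gemulla. On synopses for distinct-value estimation under multiset operations. *SIGMOD*, 2007.
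5. S. G. Bobkov, A. Marsiglietti, and J. Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. *Combinatorics, Probability and Computing*, 2022. Numbering as in arXiv:2007.11030.
6. J. E. Burns and N. A. Lynch. Bounds on shared memory for mutual exclusion. *Information and Computation*, 1993.
7. E. Cohen, M. Shechner, and U. Stemmer. A simple and robust protocol for distributed counting. arXiv:2509.05870, 2025.
8. G. Cormode, S. Muthukrishnan, and W. Zhuang. What's different: distributed, continuous monitoring of duplicate-resilient aggregates on data streams. *ICDE*, 2006.
9. S. Elias-Zada, A. Rinberg, and I. Keidar. Quancurrent: a concurrent quantiles sketch. arXiv:2208.09265, 2022.
10. M. Hilgendorf and M. Papatriantafilou. LMQ-Sketch: lagom multi-query sketch for high-rate online analytics. arXiv:2506.16928, 2025.
11. Z. Huang, K. Yi, and Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. *PODS*, 2012.
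12. G. Last and I. Molchanov. Poisson hulls. arXiv:2212.02150, 2022.
13. A. Rinberg and I. Keidar. Intermediate value linearizability: a quantitative correctness criterion. *DISC*, 2020.
14. A. Rinberg, A. Spiegelman, E. Bortnikov, E. Hillel, I. Keidar, L. Rhodes, and H. Serviansky. Fast concurrent data sketches. *PPoPP*, 2020. arXiv:1902.10995.
15. D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. *STOC*, 2012.
16. K. Yi and Q. Zhang. Optimal tracking of distributed heavy hitters and quantiles. *PODS*, 2009.
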